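# Bipolar Sequences With Asymptotically Optimal Coherence for Real-Valued Convolutional Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In convolutional compressed sensing, the number of samples required by the standard guarantees scales with the squared coherence parameter of a unitary circulant matrix. This parameter is at least 1. For real filters with a bipolar (±1) spectrum, Li, Gan and Ling obtained the bound $2+o(1)$ at Golay-type lengths, and recent ultraflat Littlewood polynomials give $\sqrt2+o(1)$. We prove that at every length $N$ there is such a filter with coherence parameter $1+\mathcal O((\log N)^{-c})$, where $c>0$ is an absolute constant. All its coefficients are within $\mathcal O((\log N)^{-c})$ of $\pm1$. Consequently, there are symmetric circulant sign matrices of every order with condition number $1+o(1)$. The result is asymptotic, and the sequences are not given in closed form. For odd $N$, we also prove that an excess of order $(\log N)/N$ over 1 is unavoidable.**

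## I. Introduction

Compressed sensing (CS) recovers a length-$N$ signal $\mathbf x$ that is $K$-sparse in an orthonormal basis $\mathbf\Psi$ from $M\ll N$ measurements

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf e,$$

where $\mathbf e$ is noise. An operator $\mathbf\Phi$ that is both fast and physically realizable is obtained by filtering the signal and keeping a random subset of the outputs [2]. Li, Gan and Ling [1] showed that the filter may be fixed in advance. If its spectrum $\sigma$ is unimodular and its coefficients are bounded by $\mu$, then $\mathcal O(\mu^2K\log N)$ samples suffice for a given signal that is sparse in time or in frequency.

Complex chirps attain the ideal value $\mu=1$. Optical systems call for a real filter, however, and a spatial light modulator is simplest when $\sigma$ is bipolar. The two real constructions in [1] have larger bounds. The polyphase one gives $4+o(1)$ for even $N$ and $2.69+o(1)$ for odd $N$, and the bipolar one gives $2+o(1)$. Legendre sequences give $1+o(1)$ at primes $N\equiv1\pmod4$, but say nothing about lengths such as $N=2^k$.

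This paper determines how far these constants can be lowered. We show that $\mu=1+o(1)$ is attainable through all lengths, with the filter real and its spectrum bipolar at the same time. The proof builds an array of chirps whose sum is nearly bipolar both before and after the Fourier transform.

Section II recalls the background. Section III states the main results and compares them with earlier work. Section IV gives the construction, and Section V concludes. The supporting lemmas are proved in the appendices.

*Notation:* Sequences are indexed by $\mathbb Z_N$, and $f$ is *even* if $f_{-k}=f_k$. We write $e(t)=\exp(2\pi jt)$, $\mathbb T=\mathbb R/\mathbb Z$ and

$$\hat f_t=\frac1{\sqrt N}\sum_k f_k\,e(-kt/N).$$

If $f$ is real and even, then so is $\hat f$, and the transform of $\hat f$ is $f$. The matrix $\mathbf F$ has entries $e(-kt/N)$. The Fourier integral of $h$ is $\tilde h(\zeta)=\int h(s)e(-\zeta\cdot s)\,ds$. The coherence parameter $\mu(\mathbf A)$ is the largest modulus of an entry of $\mathbf A$. Logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences.

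## II. Review of Convolutional Compressed Sensing

### A. Coherence and Recovery

For a unimodular sequence $\sigma$, let

$$\mathbf A=\frac1{\sqrt N}\mathbf F^*\operatorname{diag}(\sigma)\mathbf F,\qquad \mathbf\Phi=\frac1{\sqrt M}\mathbf R_\Omega\mathbf A,\tag{1}$$

where $\mathbf R_\Omega$ selects $M$ random rows. The matrix $\mathbf A$ is circulant, satisfies $\mathbf A^*\mathbf A=N\mathbf I$, and has the filter $\mathbf a=N^{-1/2}\mathbf F^*\sigma$ as its first column.

A fixed $K$-sparse signal is recovered by $l_1$ minimization with high probability when

$$M\ge C\mu^2(\mathbf A\mathbf\Psi)K\log N\tag{2}$$

(see [3]). The bound for uniform recovery used in [1] has additional logarithmic factors, which have since been reduced [4], [5]. In the Fourier basis, $\mu(\mathbf A\mathbf\Psi)=1$ for every $\sigma$. In the time domain, the relevant quantity is $\mu(\mathbf A)=\max_t|a_t|$, which is at least 1 by Parseval's identity.

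### B. Sequences With Flat Spectra

The Golay constructions of [1] bound the polynomial $\sum_k\sigma_kz^k$ on the whole unit circle. The best possible bound of this kind was recently obtained by OpenAI [6], [7]: there are bipolar polynomials of length $N$ whose modulus is $(1+o(1))\sqrt N$ everywhere on the circle. These *ultraflat* polynomials give complex filters with $\mu(\mathbf A)=1+o(1)$. Substituting one for the Golay sequence in the mirror extension of [1, Theorem 6] gives a real filter with $\mu(\mathbf A)\le\sqrt2+o(1)$.

A bound on the whole circle cannot reach 1 for real filters. For example, let $N=2n+1$, let $\sigma$ be even and bipolar, and put $T(t)=\sum_{|k|\le n}\sigma_k\exp(jkt)$. Integrating the Bernstein–Szegő inequality $T^2+(T'/n)^2\le\|T\|_\infty^2$ gives $\|T\|_\infty^2\ge4N/3$; see also [8]. An optimal real filter must therefore exploit the sampling grid.

## III. Bipolar Sequences for Real-Valued Convolutional CS

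### A. Problem Formulation

For bipolar $\sigma$, the filter is real exactly when $\sigma$ is even. Then $\mathbf a=\hat\sigma$, and $\mathbf A/\sqrt N$ is an orthogonal symmetric Toeplitz matrix of the kind studied in [9] and [1, Remark 2]. We ask for the asymptotic value of

$$\mu_N=\min\{\|\hat\sigma\|_\infty:\ \sigma\in\{\pm1\}^N\text{ even}\}.$$

### B. Main Results

***Theorem 1 (Asymptotically optimal coherence):*** For every $N\ge2$ there are even bipolar sequences $\sigma$ and $\tau$ of length $N$ such that

$$\|\hat\sigma-\tau\|_\infty\le C(\log N)^{-c}.$$

In particular, $1\le\mu_N\le1+C(\log N)^{-c}$.

The proof occupies Section IV. Table I compares the theorem with other constructions.

**Table I. Upper bounds on the coherence parameter**

| Sequence $\sigma$ | Bipolar | Real filter | $N$ | Bound on $\mu(\mathbf A)$ |
|---|---|---|---|---|
| Frank–Zadoff–Chu [1] | No | No | All | $1$ |
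| $m$-sequence [1] | Yes | No | $2^k-1$ | $\sqrt{1+1/N}$ |
| Ultraflat [6], [7] | Yes | No | All | $1+o(1)$ |
| Extended polyphase [1] | No | Yes | Even / odd | $4+o(1)$ / $2.69+o(1)$ |
| Extended Golay [1] | Yes | Yes | Golay-type | $2+o(1)$ |
| Mirrored ultraflat | Yes | Yes | All | $\sqrt2+o(1)$ |
| Legendre | Yes | Yes | Prime, $1\bmod4$ | $1+N^{-1/2}$ |
| Theorem 1 | Yes | Yes | All | $1+C(\log N)^{-c}$ |

The next theorem shows that a real filter does carry a cost in the lower-order term. At large odd lengths, it cannot match the $m$-sequence.

***Theorem 2 (Lower bound for odd lengths):*** If $N$ is odd, then

$$\mu_N^2\ge1+\frac{2}{\pi N}\log\frac N{36}.$$

*Proof:* Let $\sigma$ be even and bipolar, and put $\mathbf a=\hat\sigma$, $\mu=\|\mathbf a\|_\infty$ and $Z=N(\mu^2-1)$. We may assume $\mu\le2$. The periodic autocorrelation of $\sigma$ is $R(l)=\sum_ta_t^2e(lt/N)$. Hence the function

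$$\varphi(l)=\sum_t(\mu^2-a_t^2)\,e(2lt/N)$$

equals $-R(2l)$ for $l\ne0$. Its coefficients are nonnegative and sum to $Z$.

Since $\sigma$ is even,

$$R(2l)=1+2\sum_{i=1}^{(N-1)/2}\sigma_{l-i}\sigma_{l+i}=N-4r,$$

where $r$ counts the negative terms of the sum. Multiplying all the terms gives $(-1)^r=\prod_{k\ne l}\sigma_k=\sigma_0\sigma_l$. Therefore

$$\sigma_l=\sigma_0\,e(N/8)\,e(\varphi(l)/8),\qquad l\ne0.$$

Let $\|\cdot\|_W$ be the sum of the moduli of the coefficients in the expansion in the characters $e(lt/N)$. This norm is submultiplicative, and a unit impulse has norm 1. Expanding the exponential and correcting the value at $l=0$ gives

$$\|\sigma\|_W\le\exp(\pi Z/4)+2\le3\exp(\pi Z/4).$$

On the other hand, $\|\sigma\|_W=N^{-1/2}\sum_t|a_t|\ge\sqrt N/\mu\ge\sqrt N/2$. Thus $Z\ge(2/\pi)\log(N/36)$. ∎

### C. Potential Applications

With the sequence of Theorem 1, the bound (2) in both the time and frequency domains is within a factor $1+o(1)$ of that for a partial Fourier matrix. The time-domain guarantee is asymptotically four times smaller than the extended Golay guarantee. Tensor products give the same conclusion for images when both side lengths grow.

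The sequence can also be used directly in the time domain.

***Corollary 1:*** As $N\to\infty$ through all integers, there exist

1. symmetric circulant $N\times N$ matrices with entries $\pm1$ and condition number $1+\mathcal O((\log N)^{-c})$;
2. circulant graphs on $N$ vertices, of degree $N/2+\mathcal O(\sqrt N)$, whose other $N-1$ eigenvalues all have modulus $(\frac12+o(1))\sqrt N$.

*Proof:* The circulant with first column $\sigma$ has eigenvalues $\sqrt N\hat\sigma_t$. The graph with connection set $\{k\ne0:\sigma_k=1\}$ has eigenvalues $\frac12(\sqrt N\hat\sigma_t-1-\sigma_0)$, with $N/2$ added at $t=0$. ∎

The sum of the moduli of a graph's eigenvalues, called its energy, is at most $N(1+\sqrt N)/2$ [10]. Circulant graphs were known to attain this asymptotically at primes $N\equiv1\pmod4$ [11]. By Corollary 1, they do so through all orders.

### D. Connections With Existing Work

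Steinerberger [12] observed that circulant sign matrices with bounded condition number exist at every order. Alexeev, Jasper and Mixon [13] obtained condition number $1+o(1)$, and asymptotically flat orthogonal matrices, without circulant structure. The polynomials of [7] give circulants with condition number $1+o(1)$, but not symmetric ones. An analogue of $\mu_N\to1$ for the Walsh–Hadamard transform is due to Schmidt [14].

A lower bound $1+c(\log N)/N$ for the condition number of sign matrices with $4\nmid N$ appears in [13]. Theorem 2 concerns the largest eigenvalue modulus alone, and it fails without symmetry.

Our proof follows the strategy of [6], [7] and borrows several ideas from it:

- a nearly bipolar auxiliary polynomial with nonparallel frequencies;
- products of linear forms that interpolate its coefficients;
- packing by hypergraph matchings;
- stationary-phase terms that add up to one value of the auxiliary polynomial;
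- rounding whose error depends on the distance from a bipolar sequence.

The main new step is to index the chirps by *pairs* of frequencies, so that the auxiliary polynomial appears on both sides of the transform. We carry this out in a multidimensional model of $\mathbb Z_N$, where chirps of opposite signs cancel each other's phase factors. The rate in Theorem 1 comes from a new auxiliary polynomial with few terms and a quantitative packing lemma.

## IV. Coherence Analysis

Fix $0<\epsilon<1/20$. Call a quantity *moderate* if its modulus is at most $\exp(\epsilon^{-C})$. Products of $\epsilon^{-C}$ uniformly moderate factors are moderate, as are sums of moderately many such terms.

### A. Auxiliary Polynomial and Packing

***Lemma 1:*** There is a trigonometric polynomial

$$H(\theta)=\sum_{\alpha\in S}b_\alpha e(\alpha\cdot\theta),\qquad S=-S\subset\mathbb Z^d,$$

with nonzero real coefficients $b_\alpha=b_{-\alpha}$, such that:

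1. $|H|\le1$ and $\sum_\alpha b_\alpha^2\ge1-\epsilon$;
2. every $\alpha\in S$ has a coordinate equal to $\pm1$;
3. $d$, $|S|$ and $T=\max_{\alpha\in S}\|\alpha\|_\infty$ are at most $\epsilon^{-C}$, and the $b_\alpha$ are rational with a moderate common denominator.

By property 2, parallel elements of $S$ are equal up to sign. Let $S_+$ contain one element of each pair $\pm\alpha$, and put $D=|S_+|$ and $m=2D$. Property 1 forces $D\ge2$.

***Lemma 2:*** There are $\kappa>0$ and vectors $\ell_1,\dots,\ell_m\in\mathbb Z^d$, with moderate entries and $\ell_{k+D}=\ell_k$, such that for every $\beta\in S$,

$$V(\beta):=\prod_{k=1}^m|\ell_k\cdot\beta|>0,$$

and $\gamma_\beta:=\kappa b_\beta/\sqrt{V(\beta)}$ satisfies $1-\epsilon\le|\gamma_\beta|\le1$.

***Lemma 3:*** There are a moderate integer $P>\max_{k,\beta}|\ell_k\cdot\beta|$ and a finite set $\mathcal U$ of real $m\times d$ matrices with the following property. Put $\lambda_k(\beta)=\ell_k\cdot\beta/P$. The boxes

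$$\mathcal B_{u,\beta}=u\beta+\prod_{k=1}^m\left(-\tfrac12|\lambda_k(\beta)|,\tfrac12|\lambda_k(\beta)|\right),\qquad u\in\mathcal U,\ \beta\in S,$$

are pairwise disjoint in $\mathbb T^m$ and have total volume at least $1-\epsilon$.

These lemmas are proved in Appendices B and C. Note that $1/P\le|\lambda_k(\beta)|<1$, so $|\mathcal U|\le P^m$ is moderate. None of these objects depends on $N$.

### B. An Array of Chirps

***Theorem 3:*** There is an absolute constant $C_0$ such that, for $N\ge\exp(\epsilon^{-C_0})$, some even sequence $f\in[-1,1]^N$ satisfies

$$\|\hat f\|_\infty\le1+\epsilon,\qquad\frac1N\sum_kf_k^2\ge1-6\epsilon.$$

*Proof:* Put $n=\lfloor N^{1/(m+1)}\rfloor$. Taking $C_0$ large makes $n$ exceed any of the moderate quantities arising below. We write $\mathcal O^*(1/n)$ for a moderate quantity divided by $n$, entrywise for vectors and matrices.

*1) A model of $\mathbb Z_N$.* Write

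$$N=r_1+r_2n+\dots+r_{m-1}n^{m-2}+n_mn^{m-1},\qquad0\le r_k<n.$$

Then $n_m\ge n^2$. Set $n_k=n$ for $k<m$ and $\mathbf\Delta=\operatorname{diag}(n_1,\dots,n_m)$. Let $\mathbf e_k$ denote the standard unit vectors. Let $\mathbf L$ have rows $n\mathbf e_k-\mathbf e_{k+1}$ for $k<m$, and last row $(r_1,\dots,r_{m-1},n_m)$. Then

$$\mathbf L=\mathbf\Delta(\mathbf I+\mathbf J),\qquad|\mathbf J(k,l)|\le\frac1n,\qquad1\le\frac N{n_1\cdots n_m}\le1+\frac1n.\tag{3}$$

In particular, $\mathbf L^{-1}=\mathcal O^*(1/n)$.

The rows of $\mathbf L$ impose on $\mathbb Z^m$ exactly the relations $\mathbf e_k=n^{k-1}\mathbf e_1$ and $N\mathbf e_1=0$. Hence, with $\mathcal L=\mathbf L^{-T}\mathbb Z^m$, the group $G=\mathcal L/\mathbb Z^m\subset\mathbb T^m$ is cyclic of order $N$. Its characters are $x\mapsto e(\xi\cdot x)$ for $\xi\in\mathbb Z^m/\mathbf L\mathbb Z^m$. It suffices to construct $f$ on $G$, where

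$$\hat f(\xi)=N^{-1/2}\sum_{x\in G}f(x)e(-\xi\cdot x).$$

For each $u\in\mathcal U$, choose an $m\times d$ matrix $x_u$ with columns in $\mathcal L$ and an integer $m\times d$ matrix $\xi_u$ such that

$$x_u=u+\mathcal O^*(1/n),\qquad\mathbf L^{-1}\xi_u=u+\mathcal O^*(1/n).\tag{4}$$

*2) Definition of $f$.* Put $\rho=\epsilon/(6m)$. Choose a smooth even window $w:\mathbb R\to[0,1]$ with $w(s)=1$ for $|s|\le\frac12-2\rho$, $w(s)=0$ for $|s|\ge\frac12-\rho$, and $|w^{(i)}|\le C\rho^{-i}$ for $i\le4$. Let $\iota_k=1$ for $k\le D$ and $\iota_k=-1$ for $k>D$. For $\alpha,\beta\in S$, define

$$h_{\alpha,\beta}(s)=\prod_{k=1}^mw\!\left(\frac{s_k}{\lambda_k(\beta)}\right)e\!\left(\frac{\iota_kn_k\lambda_k(\alpha)s_k^2}{2\lambda_k(\beta)}\right),$$

$$g_{u,\alpha,\beta}(x)=e\big((\xi_u\alpha)\cdot x\big)\sum_{z\in\mathbb Z^m}h_{\alpha,\beta}(x-x_u\beta+z),$$

and set

$$f=\sum_{u\in\mathcal U}\sum_{\alpha,\beta\in S}b_\alpha\gamma_\beta\,g_{u,\alpha,\beta}.\tag{5}$$

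Since $g_{u,-\alpha,-\beta}(-x)=g_{u,\alpha,\beta}(x)$, the function $f$ is even.

The window leaves a margin of at least $\rho/P$ in each coordinate. By (4), $g_{u,\alpha,\beta}$ is therefore supported in $\mathcal B_{u,\beta}$. At a given $x$, at most one triple $(u,\beta,z)$ contributes to (5). For this triple the phase is linear in $\alpha$. With $s=x-x_u\beta+z$, we get

$$f(x)=\gamma_\beta\prod_kw\!\left(\frac{s_k}{\lambda_k(\beta)}\right)H\!\left(\xi_u^Tx+\sum_k\frac{\iota_kn_ks_k^2}{2P\lambda_k(\beta)}\,\ell_k\right).\tag{6}$$

Thus $f$ is real and $|f|\le1$.

*3) The transform of one chirp.* The lattice $\mathcal L$ has covolume $1/N$ and dual lattice $\mathbf L\mathbb Z^m$. Poisson summation gives

$$\hat g_{u,\alpha,\beta}(\xi)=\sqrt N\sum_{\zeta\in\xi-\xi_u\alpha+\mathbf L\mathbb Z^m}e(-\zeta\cdot x_u\beta)\,\tilde h_{\alpha,\beta}(\zeta).\tag{7}$$

In the $k$-th factor of $\tilde h_{\alpha,\beta}$, substitute $s_k=\lambda_k(\beta)s$ and apply Lemma 5 of Appendix A with

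$$\Lambda_k=\iota_kn_k\lambda_k(\alpha)\lambda_k(\beta),\qquad y_k=\frac{\iota_k\zeta_k}{n_k\lambda_k(\alpha)}.$$

We have $|\Lambda_k|\ge n/P^2$. Moreover, $\Lambda_k$ and $\Lambda_{k+D}$ have opposite signs, so the factors $e(\operatorname{sgn}(\Lambda_k)/8)$ cancel. Using $w(y)\le2/(1+y^2)$ to multiply out the errors, we obtain

$$\tilde h_{\alpha,\beta}(\zeta)=\sqrt{\frac{V(\beta)}{V(\alpha)\,n_1\cdots n_m}}\;e\!\left(-\sum_k\frac{\iota_k\lambda_k(\beta)\zeta_k^2}{2n_k\lambda_k(\alpha)}\right)\left[\prod_kw(y_k)+\frac{\mathcal O^*(1/n)}{\prod_k(1+y_k^2)}\right].$$

By (3), the points $\mathbf\Delta^{-1}\zeta$ in (7) are $\frac12$-separated in the maximum norm. Since $|y_k|\ge|\zeta_k|/n_k$, it follows that $\sum_\zeta\prod_k(1+y_k^2)^{-1}\le C^m$. Consequently,

$$\hat g_{u,\alpha,\beta}(\xi)=\sqrt{\frac{V(\beta)}{V(\alpha)}}\sum_\zeta e(\beta\cdot\theta')\prod_kw(y_k)+\mathcal O^*(1/n),\tag{8}$$

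where

$$\theta'=-x_u^T\zeta-\sum_k\frac{\iota_k\zeta_k^2}{2Pn_k\lambda_k(\alpha)}\,\ell_k.$$

Neither $\theta'$ nor $y_k$ depends on $\beta$.

*4) The transform of $f$.* A nonzero term of the sum in (8) requires $|\zeta_k|/n_k\le(\frac12-\rho)|\lambda_k(\alpha)|$ for all $k$. In that case (3) gives $\mathbf L^{-1}\zeta=\mathbf\Delta^{-1}\zeta+\mathcal O^*(1/n)$. This point lies in $(-\frac12,\frac12)^m$, which determines $\zeta$ within its coset. By (4), we also have

$$\mathbf L^{-1}\xi\equiv\mathbf L^{-1}\xi_u\alpha+\mathbf L^{-1}\zeta\in\mathcal B_{u,\alpha}\pmod{\mathbb Z^m}.$$

The boxes are disjoint, so at most one triple $(u,\alpha,\zeta)$ contributes at a given $\xi$. If none does, then $\hat f(\xi)=\mathcal O^*(1/n)$. Otherwise we use the identity

$$b_\alpha\gamma_\beta\sqrt{V(\beta)/V(\alpha)}=\gamma_\alpha b_\beta$$

and sum over $\beta$, obtaining the counterpart of (6):

$$\hat f(\xi)=\gamma_\alpha\prod_kw(y_k)\,H(\theta')+\mathcal O^*(1/n).$$

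In both cases $|\hat f(\xi)|\le1+\epsilon$.

*5) The mean square of $f$.* Chirps with different $(u,\beta)$ have disjoint supports. For $\alpha\ne\alpha'$, step 4 shows that at each $\xi$ one of $\hat g_{u,\alpha,\beta}$ and $\hat g_{u,\alpha',\beta}$ is $\mathcal O^*(1/n)$, while the other is moderate. Parseval's identity gives

$$\frac1N\sum_xg_{u,\alpha,\beta}(x)\overline{g_{u,\alpha',\beta}(x)}=\mathcal O^*(1/n).$$

Next, $|g_{u,\alpha,\beta}|=1$ on a box with sides $(1-4\rho)|\lambda_k(\beta)|$. The lattice $\mathcal L$ has a fundamental cell of volume $1/N$ and diameter $\mathcal O^*(1/n)$. The cells attached to the lattice points of this box cover the concentric box with sides $(1-6\rho)|\lambda_k(\beta)|$. Hence

$$\frac1N\sum_x|g_{u,\alpha,\beta}(x)|^2\ge(1-6\rho)^m\operatorname{vol}\mathcal B_{u,\beta}\ge(1-\epsilon)\operatorname{vol}\mathcal B_{u,\beta}.$$

Lemmas 1–3 now give $\frac1N\sum_xf(x)^2\ge(1-\epsilon)^5-\mathcal O^*(1/n)\ge1-6\epsilon$. ∎

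### C. Rounding to a Bipolar Sequence

The following is a version, for even sequences, of the rounding lemma in [7]. Its proof is included in Appendix D.

***Lemma 4:*** Let $1/N\le\delta\le1/2$, and let $f\in[-1,1]^N$ be even with $\frac1N\sum_kf_k^2\ge1-\delta$. Then some even bipolar $\sigma$ satisfies $\|\hat\sigma-\hat f\|_\infty\le C\sqrt{\delta\log(1/\delta)}$.

*Proof of Theorem 1:* By enlarging $C$, we may assume that $N$ is large. Apply Theorem 3 with $\epsilon=(\log N)^{-1/C_0}$. Lemma 4 gives an even bipolar $\tau$ with $\|\hat\tau\|_\infty\le1+\epsilon_1$, where $\epsilon_1=C\epsilon^{1/3}$.

The sequence $\hat\tau/(1+\epsilon_1)$ is even, takes values in $[-1,1]$, and has mean square at least $1-2\epsilon_1$. Its transform is $\tau/(1+\epsilon_1)$. A second application of Lemma 4 gives an even bipolar $\sigma$ with

$$\|\hat\sigma-\tau\|_\infty\le C\epsilon_1^{1/3}+\epsilon_1\le C\epsilon^{1/9}.$$

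This is the required bound. ∎

## V. Conclusions

Requiring a real filter and a bipolar spectrum costs asymptotically nothing in coherence, whatever the arithmetic form of the length. The constants $4$, $2.69$ and $2$ of [1] can all be replaced by the optimal constant 1.

The proof uses probabilistic choices and takes effect only at lengths far beyond practical ones. It gives no bound for the discrete cosine basis. The order of $\mu_N-1$ also remains open: for large odd $N$, we have shown that it lies between $c(\log N)/N$ and $C(\log N)^{-c}$.

## Appendix A: A Fresnel Integral

***Lemma 5:*** Let $w$ be the window of Section IV-B. For real $y$ and $\Lambda$ with $|\Lambda|\ge1$,

$$\int w(s)\,e\!\left(\tfrac12\Lambda s^2-\Lambda ys\right)ds=\frac{e\!\left(\frac18\operatorname{sgn}\Lambda-\frac12\Lambda y^2\right)}{\sqrt{|\Lambda|}}\left[w(y)+\mathcal O\!\left(\frac{\rho^{-4}}{|\Lambda|(1+y^2)}\right)\right].$$

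*Proof:* By Fourier inversion and the Fresnel formula, the exact value of the bracket is

$$\int\tilde w(\zeta)\,e(-\zeta^2/(2\Lambda))\,e(\zeta y)\,d\zeta.$$

It differs from $w(y)$ by $\int\psi(\zeta)e(\zeta y)\,d\zeta$, where $\psi(\zeta)=\tilde w(\zeta)\,[e(-\zeta^2/(2\Lambda))-1]$.

The first factor of $\psi$ and its first two derivatives are $\mathcal O(\rho^{-4}(1+\zeta^2)^{-2})$. The second factor and its first two derivatives are $\mathcal O((1+\zeta^2)/|\Lambda|)$. Thus $\|\psi\|_1+\|\psi''\|_1=\mathcal O(\rho^{-4}/|\Lambda|)$. Estimate the integral directly for $|y|\le1$, and integrate by parts twice for $|y|>1$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* For $r\ge0$, put

$$\phi_r(t)=4^{-r}\binom{2r}r\cos(2\pi t)\sin^{2r}(2\pi t).$$

The binomial series for $(1-x)^{-1/2}$ shows that $\sum_r|\phi_r(t)|=1$, except where $\cos2\pi t=0$ and all terms vanish. The numbers

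$$p_r=\int_0^1|\phi_r(t)|\,dt=\frac{2\cdot4^{-r}}{\pi(2r+1)}\binom{2r}r$$

therefore form a probability distribution, with $p_0=2/\pi$ and $p_r=\mathcal O(r^{-3/2})$. In particular, $Z_0=\sum_rp_r(2r+1)^{1/4}$ is finite.

For an integer $T_0$, let $\mathcal I$ be the set of $(r_1,\dots,r_d)$ with $\min_ir_i=0$ and $\prod_i(2r_i+1)\le T_0$. Define

$$H(\theta)=\sum_{r\in\mathcal I}\prod_{i=1}^d\phi_{r_i}(\theta_i).$$

This polynomial is real and even. At each point its nonzero terms have the same sign. Hence $|H|\le1$, and Markov's inequality gives

$$\int_{\mathbb T^d}|H|=\sum_{r\in\mathcal I}\prod_ip_{r_i}\ge1-(1-2/\pi)^d-T_0^{-1/4}Z_0^d.$$

The right side is at least $1-\epsilon/2$ for suitable $d=\mathcal O(\log(1/\epsilon))$ and $T_0\le\epsilon^{-C}$. Then $\sum b_\alpha^2\ge(\int|H|)^2\ge1-\epsilon$.

The frequencies of $\phi_r$ are odd integers of modulus at most $2r+1$. Each $\alpha\in S$ thus has odd coordinates, one of which is $\pm1$, and $\prod_i|\alpha_i|\le T_0$. It follows that

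$$|S|\le T_0^2\sum_{\alpha\in S}\prod_i\alpha_i^{-2}\le T_0^2(\pi^2/4)^d\le\epsilon^{-C}.$$

Finally, the coefficients of $\phi_r$ lie in $2^{-4r-1}\mathbb Z$, so $2^{2dT_0}b_\alpha\in\mathbb Z$. ∎

*Proof of Lemma 2:* For $\alpha\in S_+$, choose a signed coordinate vector $v_\alpha$ with $v_\alpha\cdot\alpha=1$. Put $Y=4T^2$, $y=(1,Y,\dots,Y^{d-1})$ and $y_\alpha=y-(y\cdot\alpha)v_\alpha$. Then

$$y_\alpha\cdot\beta=y\cdot\big(\beta-(v_\alpha\cdot\beta)\alpha\big).$$

The vector in parentheses has integer entries of modulus less than $Y$, so the product vanishes only if that vector does. For $\beta\in S_+$, this happens exactly when $\beta=\alpha$.

Choose a moderate positive integer $\kappa_0$ for which all the numbers

$$t_\beta=\kappa_0|b_\beta|\Big/\prod_{\alpha\in S_+\setminus\{\beta\}}|y_\alpha\cdot\beta|,\qquad\beta\in S_+,$$

are integers. For a positive integer $X$, set $\ell_\alpha=Xy_\alpha+t_\alpha v_\alpha$. Then $\ell_\beta\cdot\beta=t_\beta$, and for $\alpha\ne\beta$,

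$$|\ell_\alpha\cdot\beta|=X|y_\alpha\cdot\beta|\,\big(1+\mathcal O(\kappa_0T/X)\big).$$

A sufficiently large moderate $X$ therefore gives

$$\prod_{\alpha\in S_+}|\ell_\alpha\cdot\beta|=\kappa_0X^{D-1}|b_\beta|(1+\vartheta_\beta),\qquad|\vartheta_\beta|\le\epsilon/2.$$

List the vectors $\ell_\alpha$ twice and take $\kappa=(1-\epsilon/2)\kappa_0X^{D-1}$. ∎

## Appendix C: Proof of Lemma 3

We need a quantitative form of Kahn's weighted version [15] of the Frankl–Rödl–Pippenger matching theorem. We prove it by the usual nibble method.

In a hypergraph with nonnegative edge weights, the *degree* of a vertex is the total weight of the edges containing it. The *codegree* of two distinct vertices is the total weight of the edges containing both. Parallel edges are allowed. By scaling weights down at one vertex after another, we can make all degrees at most 1 while losing total weight at most $\sum_v(\deg v-1)_+$. We call this *trimming*.

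***Lemma 6:*** Let $D\ge2$ and $0<\eta\le1/(2D)$. Suppose that a $D$-uniform hypergraph has at most $n_0$ vertices, total weight $W$, degrees at most 1, and codegrees at most $\eta^{D+6}$. Then it has at least $W-Cn_0\eta\log(1/\eta)$ pairwise disjoint edges.

*Proof:* We describe one round, assuming that degrees are at most 1 and codegrees are at most $3\eta^6$. Independently, give each edge $E$ a Poisson number of marks with mean $\eta\operatorname{wt}(E)$, and each vertex $v$ a Poisson number with mean $\eta(1-\deg v)$. A vertex *survives* if neither it nor any edge containing it is marked. This has probability $\exp(-\eta)$. For a set $X$ of at most $2D$ vertices, Bonferroni's inequalities for the weight of the edges meeting $X$ give

$$\exp(-\eta|X|)\le\Pr(X\text{ survives})\le\big(1+\mathcal O(\eta^4)\big)\exp(-\eta|X|).\tag{9}$$

Add to the matching each marked edge that meets no other marked edge. The expected number added is at least $\eta\exp(-\eta D)W$. Retain the surviving vertices and the edges contained in them, and multiply the weights by $\exp(\eta(D-1))$. The expected new total weight is at least $\exp(-\eta)W$.

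Condition on the survival of $v$. By (9), its new degree satisfies $\mathbb E\deg'v\ge\deg v$. The pairs of edges through $v$ that share another vertex have total product weight at most $3D\eta^6$. Applying (9) to unions of two edges gives $\mathbb E(\deg'v)^2\le(\deg v)^2+\mathcal O(\eta^4)$. Hence $\mathbb E|\deg'v-\deg v|=\mathcal O(\eta^2)$. We end the round by trimming, at expected cost $\mathcal O(n_0\eta^2)$.

Since $DW\le n_0$, the size of the matching plus the remaining weight decreases in expectation by at most

$$W\big(1-\exp(-\eta)-\eta\exp(-\eta D)\big)+\mathcal O(n_0\eta^2)=\mathcal O(n_0\eta^2).$$

Run $\lceil\eta^{-1}\log(1/\eta)\rceil$ rounds. The codegrees stay below $\eta^6\exp(\eta D)\le3\eta^6$, as required. At the end, the expected number of vertices, and hence the expected remaining weight, is at most $\eta n_0$. Summing the losses proves the lemma. ∎

*Proof of Lemma 3:* Put

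$$Q=\prod_{\beta\in S_+}V(\beta),\qquad\bar V=\sum_{\beta\in S}V(\beta),\qquad p_\beta=\frac{V(\beta)}{\bar V},\qquad p=\prod_{\beta\in S_+}p_\beta.$$

The numbers $Q$, $\bar V$ and $1/p$ are moderate. Let $q>2T^2$ be a prime, to be chosen, and set $P=Qq$. We work in $\mathbb R^m/P\mathbb Z^m$ and divide by $P$ at the end.

*1) Vertices.* A *$\beta$-tile* is an open box whose $k$-th side lies between consecutive multiples of $|\ell_k\cdot\beta|$. There are $P^m/V(\beta)$ such tiles. Each lies in one of the $q$ *slabs* $\{Qi<y_1<Q(i+1)\}$, $i\in\mathbb Z_q$.

Negation fixes one slab and pairs off the others. Independently for each pair, choose $\beta\in S$ with probability $p_\beta$, and label the first slab $\beta$ and the second $-\beta$. The vertices are the pairs $(\beta,B)$, where $\beta\in S_+$ and $B$ is a $\beta$-tile in a slab labelled $\beta$. These tiles and their negatives are pairwise disjoint. In particular, there are at most $P^m$ vertices.

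*2) Edges.* Let $u$ be a random matrix with $k$-th row $(i_k+\frac12)\ell_k+Qz_k$. Here the $i_k\in\{0,\dots,Q-1\}$ and $z_k\in\{0,\dots,q-1\}^d$ are uniform and independent. We use two facts.

- (a) The point $u\beta$ is the center of a uniformly distributed $\beta$-tile. Indeed, $\ell_k\cdot\beta$ divides $Q$, and $z_k\cdot\beta$ is uniform modulo $q$.
- (b) If $\beta'\ne\pm\beta$, then the slab of $u\beta'$ is uniform given the tile of $u\beta$. Indeed, some $2\times2$ minor of $(\beta,\beta')$ is nonzero and has modulus at most $2T^2<q$. So $z_1\cdot\beta$ and $z_1\cdot\beta'$ are independent modulo $q$.

Call $u$ *good* if the $2D$ points $u\beta$, $\beta\in S$, lie in distinct slabs, and each $u\beta$ lies in a slab labelled $\beta$. By (a) and (b), the first condition fails with probability at most $2D^2/q$. When it holds, the second has probability $p$ over the labels.

A good $u$ defines the edge consisting of the tiles centered at $u\beta$, $\beta\in S_+$. Give it weight $W_0\Pr(u)/p$, where $W_0=P^m/\bar V$. The expected total weight is at least $W_0(1-2D^2/q)$.

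*3) Degrees and codegrees.* By (a), the degree of a vertex $(\beta,B)$ is

$$\frac{p_\beta}{p}\Pr\nolimits_u(u\text{ is good}\mid u\beta\in B).$$

Given that $(\beta,B)$ is a vertex, this has mean at most 1 over the labels. To bound its variance, take independent $u,u'$ conditioned on $u\beta,u'\beta\in B$. The events that they are good are independent over the remaining labels, unless $u\beta'$ and $u'\beta''$ share a slab for some $\beta',\beta''\ne\pm\beta$. By (b), this exception has probability at most $4D^2/q$. The variance is therefore at most $4D^2/(p^2q)$.

It follows that, for some labelling, the total weight after trimming is at least

$$W_0\left(1-\frac{2D^2}q-\frac{2D\bar V}{p\sqrt q}\right).\tag{10}$$

By (b), all codegrees are at most $1/(pq)$.

*4) Choice of parameters.* Choose $\eta\le1/(2D)$, with $1/\eta$ moderate, so that the loss in Lemma 6 with $n_0=P^m=\bar VW_0$ is at most $\epsilon W_0/2$. This choice does not depend on $q$. By Bertrand's postulate, there is a moderate prime $q>2T^2$ for which $1/(pq)\le\eta^{D+6}$ and (10) is at least $(1-\epsilon/2)W_0$.

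Lemma 6 gives at least $(1-\epsilon)W_0$ disjoint edges. Each supplies $2D$ tiles, centered at the points $u\beta$, $\beta\in S$, with total volume $\bar V$. All these tiles are disjoint, and their total volume is at least $(1-\epsilon)P^m$. The corresponding matrices $u/P$ form $\mathcal U$. ∎

## Appendix D: Proof of Lemma 4

We use Spencer's theorem in the following form [16], [17]. If $1\le s\le N$ and $\mathbf\Gamma\in[-1,1]^{N\times s}$, then some $\mathbf v\in\{\pm1\}^s$ satisfies $\|\mathbf\Gamma\mathbf v\|_\infty\le C\sqrt{s\log(3N/s)}$.

For $0\le k\le N/2$, write $f_k=\varsigma_k(1-2p_k)$ with $\varsigma_k=\pm1$ and $0\le p_k\le\frac12$. Since $1-|f_k|\le1-f_k^2$, we have $\sum_kp_k\le\delta N$. We will choose $p'_k\in\{0,1\}$ and set $\sigma_{\pm k}=\varsigma_k(1-2p'_k)$. Then

$$\sqrt N(\hat\sigma-\hat f)=4\mathbf\Gamma(\mathbf p-\mathbf p'),$$

where $\mathbf\Gamma(t,k)=\varsigma_k\cos(2\pi kt/N)$, halved if $2k\equiv0\pmod N$.

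First round each $p_k$ down to a multiple of $2^{-J}$, where $2^J\ge N$. This changes $\mathbf\Gamma\mathbf p$ by at most 1 in the maximum norm.

Next, for $i=J,\dots,1$, consider the entries that are odd multiples of $2^{-i}$. If there are any, move them by $\pm2^{-i}$, with signs given by Spencer's theorem for the corresponding columns. Reverse all the signs if necessary, so that $\sum_kp_k$ does not increase. The entries remain in $[0,1]$ and become multiples of $2^{-i+1}$.

At most $\min(N,2^i\delta N)$ entries move at stage $i$. Since $s\log(3N/s)$ increases on $(0,N]$, this stage changes $\mathbf\Gamma\mathbf p$ by at most $C2^{-i/2}\sqrt{\delta N\log(3/\delta)}$. The final vector $\mathbf p'$ is binary. Summing over $i$ and using $\delta N\ge1$ proves the lemma. ∎
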